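\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{times,amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\begin{document}

\title{Optimality of Two-Stage Mixture Sampling\\ via Subtraction-Free Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An online social network can often be crawled by several samplers whose efficiencies are not known in advance. Wang, Ma, Xu and Li proposed to try all of them on a pilot budget, give the remainder to the apparent winner, and combine the results with estimated inverse-variance weights. Their main theorem says that this strategy is almost surely asymptotically optimal whenever the pilot budget diverges. We give a short and complete proof on a single sample path. The formulas for the weights and the variance contain no subtraction, so vanishing relative errors pass through them, however unevenly the budget is divided. This one observation gives the convergence of both the weights and the variance, and it also covers pilot budgets chosen from the data. We include brief proofs of the supporting results on optimal weights, greedy allocation and benchmarks, so that nothing from the original paper is assumed.
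\end{abstract}

\section{Introduction}

Averages over the users of an online social network are commonly estimated by random walks, for instance by frontier sampling \cite{fs} or by walks with uniform restarts \cite{rwur}. One network may offer several graphs to walk on and several ways of walking. Wang, Ma, Xu and Li \cite{wang} call each such choice a \emph{statistic}, and ask \emph{how a budget should be divided among the statistics and how their outputs should be combined.}

When the asymptotic variances are known, the answer is to weight by inverse variances and to fund only the best statistic. When they are unknown, a pilot stage estimates them. The main theorem of \cite{wang}, Theorem 4 with its Corollary 1, states that the resulting two-stage strategy asymptotically matches an oracle that pays for the same pilot but knows the variances.

The delicate case is the useful one, in which the pilot fraction tends to zero. The variance formula then divides by vanishing budget shares, and small absolute errors in the weights need not have a small effect. We measure errors as ratios instead. The budget shares then drop out of the argument, and the difficulty disappears. This paper contributes the following.
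\begin{itemize}
\item We prove the main theorem (Theorem \ref{th:main} and Corollary \ref{cor:main}) without computing a probability or estimating an error term. The weights and the variance are handled in the same step.
\item The proof applies unchanged to random pilot fractions and to tied variances, and it gives relative as well as absolute convergence of the weights.
\item We derive the optimal weights, the ranking of allocations and the benchmark values from one classical identity each (Theorems \ref{th:weights}--\ref{th:bench}).
\end{itemize}
The original arguments are already brief, and our tools are standard. The gain is a more direct argument that, at about the same length, includes the steps that \cite{wang} only asserts. Theorems and the corollary carry the same numbers as in \cite{wang}.

Section \ref{sec:model} fixes the model. Sections \ref{sec:mix} and \ref{sec:two} treat known and unknown variances. Section \ref{sec:compare} compares the proofs and marks the limits of the statements. Section \ref{sec:related} credits earlier work, and Section \ref{sec:end} concludes. All proofs are in the Appendix.

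\section{Unbiased Graph Sampling}\label{sec:model}

Let $\bar f$ be the mean of a property $f$ over the nodes of a network. For $k=1,\dots,K$, statistic $k$ turns $m$ samples into an estimator $\hat f_k(m)$. As in \cite{wang}, we assume that
\begin{equation}\label{eq:model}
\hat f_k(m)\xrightarrow{a.s.}\bar f,\qquad
m\operatorname{Var}\hat f_k(m)\to\sigma_k^2\in(0,\infty)
\end{equation}
as $m\to\infty$. Following that paper, we call the first property \emph{asymptotic unbiasedness} and call $\sigma_k^2$ the \emph{asymptotic variance}. Non-integer sample sizes are rounded down. Nothing else about the graph or the walk is used.

We write $k^*$ for an index minimizing $\sigma_k^2$, and put $\bar\sigma^2\triangleq\frac1K\sum_k\sigma_k^2$. The $k$-th unit vector is $\bm e_k$.

\section{Mixture Sampling Problem}\label{sec:mix}

\subsection{Allocations and Mixture Estimators}

An \emph{allocation} is a nonzero vector $\bm a$ with $a_k\ge0$ and $\sum_k a_k\le1$. It gives statistic $k$ the share $a_k$ of a total budget $M$. Weights are indexed by the active set $\{k:a_k>0\}$, and sums involving weights run over this set. The \emph{mixture estimator} and its asymptotic variance are
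\begin{align*}
\hat f(\bm a,M,\bm w)&\triangleq\sum_k w_k\hat f_k(a_kM),\\
\varsigma(\bm a,\bm w)&\triangleq\lim_{M\to\infty}M\operatorname{Var}\hat f(\bm a,M,\bm w).
\end{align*}
The problem is to minimize $\varsigma$ subject to $\sum_k w_k=1$, first for a given $\bm a$ and then over all allocations.

\subsection{Optimal Weights and Allocation Decisions}

Define
\begin{equation}\label{eq:wstar}
H(\bm a)\triangleq\frac{1}{\sum_i a_i/\sigma_i^2},\qquad
w_k^*(\bm a)\triangleq\frac{a_k/\sigma_k^2}{\sum_i a_i/\sigma_i^2}.
\end{equation}

\begin{theorem}\label{th:weights}
Let the $K$ statistics be independent. The mixture estimator is asymptotically unbiased if $\sum_k w_k=1$, and, unless $\bar f=0$, only then. Moreover,
\begin{equation}\label{eq:var}
\varsigma(\bm a,\bm w)=\sum_k\frac{\sigma_k^2}{a_k}\,w_k^2 .
\end{equation}
Among weights with sum one, $\bm w^*(\bm a)$ is the unique minimizer of (\ref{eq:var}), and the minimum is $H(\bm a)$.
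\end{theorem}

Theorem \ref{th:weights} reduces the choice of an allocation to a comparison of the values $H(\bm a)$.

\begin{theorem}\label{th:alloc}
In the setting of Theorem \ref{th:weights}, label the statistics so that $\sigma_1^2\le\dots\le\sigma_K^2$ and $k^*=1$. If two allocations satisfy $\sum_{k\le i}a_k\ge\sum_{k\le i}\tilde a_k$ for every $i$, then
\[
H(\bm a)\le H(\tilde{\bm a}).
\]
In particular, the greedy allocation $\bm e_{k^*}$ is optimal, with value $\sigma_{k^*}^2$.
\end{theorem}

Thus no mixture improves on the best single statistic. It remains to find that statistic from data.

\section{Adaptive Two-Stage Framework}\label{sec:two}

\subsection{The Strategy and Its Benchmarks}

Let $\hat\sigma_k^2(m)$ be an estimate of $\sigma_k^2$ based on $m$ samples. For a pilot fraction $c\in(0,1]$, the strategy of \cite{wang} draws $cM/K$ samples from every statistic. It selects an index $\hat k^*$ minimizing $\hat\sigma_k^2(cM/K)$ and spends the rest of the budget there. Its allocation and weights are
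\begin{align}
a_k(c)&\triangleq c/K+(1-c)\ind{k=\hat k^*},\label{eq:alloc}\\
\hat w_k^*(c)&\triangleq
\frac{a_k(c)/\hat\sigma_k^2(a_k(c)M)}{\sum_i a_i(c)/\hat\sigma_i^2(a_i(c)M)}.\label{eq:what}
\end{align}
Any convention may be used when an estimate is undefined or not positive. Under our hypotheses this almost surely does not happen for large $M$. The \emph{oracle allocation} $\bm a^*(c)$ is (\ref{eq:alloc}) with $k^*$ in place of $\hat k^*$.

As in Theorem 3 and Corollary 1 of \cite{wang}, $\varsigma$ at random arguments is the random variable obtained by substituting them into (\ref{eq:var}). It should be distinguished from the unconditional variance of the adaptive estimator.

There are two benchmarks, both with $\bm w=\bm a$. \emph{Random Statistics} (RND) takes $\bm a=\bm e_J$ with $J$ uniform on $\{1,\dots,K\}$. \emph{Average Statistics} (AVG) takes $a_k=1/K$ for all $k$.

\begin{theorem}\label{th:bench}
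We have $\mathbb E[\varsigma]=\bar\sigma^2$ for RND and $\varsigma=\bar\sigma^2$ for AVG.
\end{theorem}

Hence $\bar\sigma^2$ is the value that the two-stage strategy has to improve on.

\subsection{Asymptotic Performance of Two-Stage Strategies}

Now let $c=c(M)$. The condition $c(M)\in\omega(M^{-1})$ of \cite{wang} means that $cM\to\infty$. We allow $c$ to be random, and it need not converge. Since the oracle also varies with $M$, convergence to the oracle means that the difference tends to zero. For eventually positive sequences, write $x\sim y$ if $x/y\to1$ as $M\to\infty$.

\begin{theorem}[Main theorem]\label{th:main}
Suppose that, almost surely, $\hat\sigma_k^2(m)\to\sigma_k^2$ as $m\to\infty$ for every $k$, and $cM\to\infty$ as $M\to\infty$. Then the following hold almost surely.
\begin{enumerate}
\item For all large $M$, $\sigma_{\hat k^*}^2=\sigma_{k^*}^2$.
\item For every $k$, $\hat w_k^*(c)\sim w_k^*(\bm a(c))$, and
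\[
\varsigma\big(\bm a(c),\hat{\bm w}^*(c)\big)\sim H(\bm a(c)).
\]
\item If the minimizer $k^*$ is unique, then $\hat k^*=k^*$ and $\bm a(c)=\bm a^*(c)$ for all large $M$, and
\[
\hat{\bm w}^*(c)-\bm w^*(\bm a^*(c))\to\bm 0.
\]
\end{enumerate}
\end{theorem}

Part 3 is Theorem 4 of \cite{wang}, where uniqueness of $k^*$ is implicit. Because $c$ may be random, the theorem also covers the adaptive Algorithm 1 of \cite{wang} whenever its step size $\Delta_M$ diverges, since that algorithm spends at least $\Delta_M$ on the pilot.

\begin{corollary}\label{cor:main}
Under the hypotheses of Theorem \ref{th:main}, with or without ties, write $\bm a^*=\bm a^*(c)$. Then
\[
\varsigma\big(\bm a(c),\hat{\bm w}^*(c)\big)-\varsigma\big(\bm a^*,\bm w^*(\bm a^*)\big)\xrightarrow{a.s.}0,
\]
and for every $M$,
\begin{align}
\varsigma\big(\bm a^*,\bm w^*(\bm a^*)\big)&\le\varsigma(\bm a^*,\bm a^*)\le\bar\sigma^2,\label{eq:b1}\\
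\varsigma\big(\bm a^*,\bm w^*(\bm a^*)\big)&\le\frac{K\sigma_{k^*}^2}{K+(1-K)c}.\label{eq:b2}
\end{align}
\end{corollary}

By (\ref{eq:b1}), the strategy is asymptotically at least as efficient as both benchmarks. If also $c\to0$, then (\ref{eq:b2}) and Theorem \ref{th:alloc} show that its value of $\varsigma$ tends to the optimum $\sigma_{k^*}^2$.

\section{Comparison and Scope}\label{sec:compare}

\subsection{Comparison with the Original Proof}

The proof of Theorem 4 in \cite{wang} passes to a limit inside a probability to obtain $\mathbb P(\hat k^*=k^*)\to1$. This is convergence in probability. Almost sure convergence and the convergence of the weights are then stated as consequences. Fixing a sample path at the outset removes the probability calculation and gives the almost sure statement directly.

The proof of Corollary 1 in \cite{wang} treats only the inequalities. The convergence of $\varsigma$ is presented as a consequence of Theorem 4, but absolute convergence of the weights is too weak for this. For example, take
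\[
\bm a=(1-t,t),\qquad\bm w=(1-\sqrt t,\sqrt t),\qquad t\downarrow0.
\]
Then $\bm w-\bm w^*(\bm a)\to\bm0$, yet $\varsigma(\bm a,\bm w)\to\sigma_1^2+\sigma_2^2$ while $H(\bm a)\to\sigma_1^2$. With ratios, this case needs no separate treatment.

In the supporting results, expanding a square replaces the Cauchy--Schwarz inequality and its equality case, and a level-set formula replaces an iterated chain of inequalities. These are textbook devices, and we claim no improvement on the textbook proofs of those results.

\subsection{The Role of Uniqueness}

Part 3 of Theorem \ref{th:main} cannot be extended to ties. Take $K=2$, $\sigma_1^2=\sigma_2^2=1$, $c=1/2$, $\hat\sigma_1^2(m)=1$ and $\hat\sigma_2^2(m)=1+(-1)^m/(2m)$. Then $\hat k^*$ changes with the parity of $\lfloor M/4\rfloor$ and has no limit.

\subsection{Optimal Fraction for the Pilot Budget}

A separate statement, Theorem 5 of \cite{wang}, motivates a heuristic for choosing $c$ and is not used by the main theorem. In the case of a common exponent $\eta>0$, it assumes that
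\begin{equation}\label{eq:rate}
\sup_{x>0}\big|\mathbb P(\hat\sigma_k^2(m)\le x)-\ind{x\ge\sigma_k^2}\big|=\Theta(m^{-\eta})
\end{equation}
for all $k$. It asserts that the fraction $c^*(M)$ minimizing the variance of the two-stage estimator is $\Theta(M^{-\eta/(\eta+1)})$, where $c=0$ stands for RND. We do not reprove this rate, because it fails without further hypotheses.

\begin{proposition}\label{prop:rate}
There are two independent statistics with almost surely convergent variance estimates satisfying (\ref{eq:rate}) with $\eta=1$, for which the best pilot of integer size takes one sample from each statistic. That is, $c^*(M)=2/M$ for all $M\ge2$.
\end{proposition}

The reason is that an error in a variance estimate need not cause an error in the selection.

\section{Related Work}\label{sec:related}

\emph{Combining estimators.} The framework and the statements reproved here are due to Wang et al.\ \cite{wang}. Inverse-variance weighting is much older; see Cochran \cite{cochran}, Graybill and Deal \cite{gd} for estimated weights, and Shahar \cite{shahar} for elementary proofs of optimality. Our proof of Theorem \ref{th:weights} is the usual Gauss--Markov orthogonality argument. Our proof of Theorem \ref{th:alloc} is the integral form of Abel summation, familiar from stochastic dominance.

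\emph{Relative errors.} The closest antecedent of our argument is Tukey's note \cite{tukey}, which bounds the fractional increase in the variance of a weighted mean in terms of the largest fractional error in its weights. That sums, products and quotients of positive numbers preserve relative accuracy is a standard principle of numerical analysis \cite{higham}. Our contribution is to observe that this principle supplies the whole convergence argument for the weights and the variance in \cite{wang}.

\emph{Adaptive allocation.} Neufeld et al.\ \cite{neufeld} reduce the choice among unbiased Monte Carlo estimators with i.i.d.\ outputs to a bandit problem. Saha et al.\ \cite{saha} and Lee et al.\ \cite{lee} study budgeted evaluation by noisy judges. The latter derive a greedy oracle allocation and a two-phase procedure, and discuss multiplicative bounds on variance estimates as a way to compare empirical and oracle allocations. These works give finite-budget guarantees for independent observations. Theorem \ref{th:main} is only asymptotic, but it needs no assumption on the variance estimates beyond their convergence. We know of no proof of it other than the one in \cite{wang}.

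\section{Conclusions}\label{sec:end}

The asymptotic optimality of two-stage mixture sampling rests on two elementary facts. A strict inequality between limits eventually holds between the sequences, which settles the selection. Subtraction-free formulas preserve asymptotic equivalence, which settles the weights and the variance. Both facts apply path by path, so the pilot budget may be chosen in any way as long as it diverges.

\begin{thebibliography}{11}
\footnotesize
\bibitem{fs} B. Ribeiro and D. Towsley, ``Estimating and sampling graphs with multidimensional random walks,'' in \emph{Proc. ACM IMC}, 2010.
\bibitem{rwur} K. Avrachenkov, B. Ribeiro, and D. Towsley, ``Improving random walk estimation accuracy with uniform restarts,'' in \emph{Proc. WAW}, 2010.
\bibitem{wang} X. Wang, R. T. B. Ma, Y. Xu, and Z. Li, ``Sampling online social networks via heterogeneous statistics,'' arXiv:1501.02905, 2015.
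\bibitem{cochran} W. G. Cochran, ``Problems arising in the analysis of a series of similar experiments,'' \emph{Suppl. J. Roy. Statist. Soc.}, vol. 4, 1937.
\bibitem{gd} F. A. Graybill and R. B. Deal, ``Combining unbiased estimators,'' \emph{Biometrics}, vol. 15, 1959.
\bibitem{shahar} D. J. Shahar, ``Minimizing the variance of a weighted average,'' \emph{Open J. Statistics}, vol. 7, 2017, doi:10.4236/ojs.2017.72017.
\bibitem{tukey} J. W. Tukey, ``Approximate weights,'' \emph{Ann. Math. Statist.}, vol. 19, no. 1, pp. 91--92, 1948.
\bibitem{higham} N. J. Higham, \emph{Accuracy and Stability of Numerical Algorithms}, 2nd ed. SIAM, 2002.
\bibitem{neufeld} J. Neufeld, A. Gy\"orgy, D. Schuurmans, and C. Szepesv\'ari, ``Adaptive Monte Carlo via bandit allocation,'' in \emph{Proc. ICML}, 2014, arXiv:1405.3318.
\bibitem{saha} A. Saha, A. Wagde, and B. Kveton, ``LLM-as-judge on a budget,'' arXiv:2602.15481, 2026.
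\bibitem{lee} J. Lee, S. Kim, Y. Jedra, A. Prouti\`ere, and S.-Y. Yun, ``Instance-optimal estimation with multiple LLM judges on a budget,'' arXiv:2605.23362, 2026.
\end{thebibliography}

\appendix

\noindent\textbf{Proof of Theorem \ref{th:weights}:}
By (\ref{eq:model}), the mixture tends almost surely to $\bar f\sum_k w_k$, which gives the first claim. Variances of independent terms add, and $M\operatorname{Var}\hat f_k(a_kM)\to\sigma_k^2/a_k$, which gives (\ref{eq:var}).

A weight vector with sum one has the form $\bm w^*+\bm d$ with $\sum_k d_k=0$. Since $\sigma_k^2w_k^*/a_k=H(\bm a)$ for every active $k$,
\begin{align*}
\varsigma(\bm a,\bm w^*+\bm d)&=H(\bm a)\sum_k(w_k^*+2d_k)+\varsigma(\bm a,\bm d)\\
&=H(\bm a)+\varsigma(\bm a,\bm d).
\end{align*}
The last term is positive unless $\bm d=\bm0$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{th:alloc}:}
We have
\[
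\frac1{H(\bm a)}=\int_0^\infty\sum_{k:\,\sigma_k^{-2}>t}a_k\;dt.
\]
For each $t$, the index set is an initial segment of $\{1,\dots,K\}$, possibly empty. So the integrand for $\bm a$ is at least that for $\tilde{\bm a}$. Every partial sum of $\bm e_1$ has the largest possible value, one, and $H(\bm e_1)=\sigma_1^2$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{th:bench}:}
By (\ref{eq:var}), $\varsigma(\bm a,\bm a)=\sum_k a_k\sigma_k^2$. Here $\mathbb E[a_k]=1/K$ for RND and $a_k=1/K$ for AVG. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{th:main}:}
Fix an outcome on which the $K+1$ assumed limits hold. Such outcomes have probability one. Since $a_k(c)M\ge cM/K\to\infty$, both estimates of $\sigma_k^2$ used by the strategy tend to $\sigma_k^2$. In particular, each of the finitely many $j$ with $\sigma_j^2>\sigma_{k^*}^2$ eventually has a larger pilot estimate than $k^*$ and is not selected. This is part 1.

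The relation $\sim$ is preserved by products and quotients. It is also preserved by sums, because for positive numbers $(x+x')/(y+y')$ lies between $x/y$ and $x'/y'$. Formulas (\ref{eq:wstar}), (\ref{eq:var}) and (\ref{eq:what}) use only these three operations. Hence, with the same positive vector $\bm a=\bm a(c)$ on both sides,
\begin{align*}
&\hat\sigma_k^2(a_kM)\sim\sigma_k^2\quad\text{for all }k\\
\Longrightarrow\quad&\hat w_k^*(c)\sim w_k^*(\bm a)\quad\text{for all }k\\
\Longrightarrow\quad&\varsigma(\bm a,\hat{\bm w}^*(c))\sim\varsigma(\bm a,\bm w^*(\bm a))=H(\bm a).
\end{align*}
This is part 2. Part 3 follows from parts 1 and 2, since $0<w_k^*\le1$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Corollary \ref{cor:main}:}
By Theorem \ref{th:weights}, $\varsigma(\bm a^*,\bm w^*(\bm a^*))=H(\bm a^*)$ is at most each of
\begin{align*}
\varsigma(\bm a^*,\bm a^*)&=c\bar\sigma^2+(1-c)\sigma_{k^*}^2\le\bar\sigma^2,\\
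\varsigma(\bm a^*,\bm e_{k^*})&=\sigma_{k^*}^2/(1-c+c/K).
\end{align*}
These are (\ref{eq:b1}) and (\ref{eq:b2}). The value $H(\bm a(c))$ depends on $\hat k^*$ only through $\sigma_{\hat k^*}^2$, so it eventually equals $H(\bm a^*)$ by part 1 of Theorem \ref{th:main}. As $H(\bm a^*)\le\bar\sigma^2$, part 2 gives the convergence. \hfill$\square$

\medskip
\noindent\textbf{Proof of Proposition \ref{prop:rate}:}
Take two nodes with values $0$ and $2$, so $\bar f=1$. Statistic $k$ draws nodes independently, choosing the second with probability $p_k$, and reports the frequency of that node divided by $p_k$. With $p_1=1/2$ and $p_2=1/5$, the estimators have mean $1$ and variance exactly $\sigma_k^2/m$, where $\sigma_1^2=1$ and $\sigma_2^2=4$. Let $U_1,U_2$ be uniform on $(0,1)$, independent of each other and of the samples, and put
\[
\hat\sigma_k^2(m)=\sigma_k^2\big(1+\ind{U_k\le1/m}\big).
\]
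These estimates converge almost surely, and the supremum in (\ref{eq:rate}) equals $1/m$.

Suppose the pilot takes $n\ge1$ samples from each statistic. Statistic 1 is always selected, as $\hat\sigma_1^2\le2<4\le\hat\sigma_2^2$. The weights are proportional to $(M-n,\,nt)$, where $t=\hat\sigma_1^2(M-n)/\hat\sigma_2^2(n)\le1/2$. Given $U_1,U_2$, the mixture has mean $1$ and variance
\[
v_n=\frac{M-n+4nt^2}{(M-n+nt)^2}\ge\frac1{M-3n/4},
\]
where the inequality is the minimality in Theorem \ref{th:weights}. The unconditional variance is therefore $\mathbb E[v_n]$, which exceeds $1/(M-1)$ for $n\ge2$. With no pilot, the variance is $5/(2M)$, which also exceeds $1/(M-1)$. Finally, $4t^2\le2t$ gives $v_1\le1/(M-1)$. So $n=1$ is the unique optimum. \hfill$\square$

\end{document}
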